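\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Erat}{\mathcal{E}^{\rm rat}}
\newcommand{\Epr}{\mathcal{E}^{\rm pr}}
\newcommand{\Eint}{\mathcal{E}^{\rm int}}

\begin{document}

\title{Near-Optimal Interpolatory Projection and a Sharp Error Bound for Lossless Linear Quantum Stochastic Systems on a Frequency Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well a linear quantum stochastic system can be approximated, uniformly over one frequency interval, using $r$ oscillator modes. The systems considered are lossless: they are completely passive and asymptotically stable, and all output fields are retained. We prove that tangential interpolatory projection, with the response matched at an edge of the interval instead of at infinity, is near-optimal. With suitable frequencies inside the interval and suitable tangent directions, it gives stable models whose infimal error is at most twice the infimal error of all lossless $r$-mode models. We also construct, in closed form, a lossless model whose error is at most $\pi$ times the sum of the discarded eigenvalues of the frequency-limited Gramian. No rational model of order $r$ has error below the first discarded eigenvalue. The constants $2$ and $\pi$ hold for any numbers of modes and fields, and neither can be lowered. If some rational model of order $r\geq1$ has error $\delta$, the infimal lossless error is at most $\delta+320r\delta^2$. Finally, the number of modes needed for a given accuracy is bounded above and below in terms of the Wigner--Smith delay.
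\end{abstract}

\section{Introduction}

Networks of optical cavities, beam splitters and phase shifters, and their microwave counterparts, are modelled by completely passive linear quantum stochastic systems \cite{MP11,GZ15}. They serve as filters, memories and coherent feedback controllers. Their system matrices obey algebraic constraints, the physical realizability conditions \cite{JNP08}, which preserve the commutation relations. Each degree of freedom is an oscillator that must be built or simulated. It is therefore important to know how few oscillators can reproduce a given input-output response, and how to find them.

Reduction methods that respect physical realizability include singular perturbation \cite{VP12}, truncation of a cascade realization \cite{Pet12} and quasi-balanced truncation \cite{Nurd14}. The last has an error bound in terms of Hankel singular values. This bound says nothing useful when a stable passive system keeps all its outputs, because every Hankel singular value then equals one. We call such systems \emph{lossless}. Techakesari and Nurdin \cite{TN15} introduced a tangential interpolatory projection that does apply to them. They selected the tangent directions by a heuristic and the interpolation frequencies by local optimization, and their error bounds depend on these choices. Later work treats the $\mathcal H_2$ error by matrix inequalities \cite{WXZP24} or by iterating the interpolation points \cite{BZ26}. These works do not compare interpolatory projection with the best possible reduced model, nor do they estimate the best possible error for a lossless system.

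In the passive example of \cite{TN15}, the $\mathcal H_\infty$ error is $2$ whatever frequency is chosen. This is unavoidable. Two unitary-valued functions at uniform distance less than $2$ have determinants with equal winding numbers, and for a lossless system this number counts the modes. Uniform approximation is thus meaningful only on a frequency band. For classical systems, frequency-limited Gramians were introduced in \cite{GJ90}, but balanced truncation based on them comes with neither a stability guarantee nor the usual a priori bound. The finite-frequency bounds of \cite{DB16} use other singular values and do not address losslessness. In approximation theory, unitary best approximation of the scalar function $e^{\imath\omega}$ on an interval was studied in \cite{JS23}. Jawecki \cite{Jaw24}, following Levin \cite{Lev86}, showed that unitarity costs at most a factor two for that function. These results rest on equioscillation of a scalar error, which is not available for several fields.

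This paper answers both questions for lossless systems with any number of fields, on a single band. Let $\Erat_r$, $\Epr_r$ and $\Eint_r$ be the infimal uniform errors on the band for three classes of models of order at most $r$: all rational matrices, lossless systems, and stable interpolatory projections with frequencies inside the band. The projections use the subspaces of \cite{TN15}, with the response matched at a band edge instead of at infinity. If $\lambda_1\geq\lambda_2\geq\cdots$ are the eigenvalues of the frequency-limited controllability Gramian, we prove that
\begin{equation}
 \Epr_r\leq\Eint_r\leq 2\,\Epr_r,\qquad
 \lambda_{r+1}\leq\Erat_r\leq\Epr_r\leq\pi\sum_{j>r}\lambda_j. \label{eq:main}
\end{equation}
For every $r$, the constants $2$ and $\pi$ cannot be lowered. The first statement concerns the existence of good interpolation data. The upper bound in the second is met by an explicit model. We also prove $\Epr_r\leq\Erat_r+320r(\Erat_r)^2$ for $r\geq1$. So when $r\Erat_r$ is small, physical realizability, passivity and stability together cost nothing to first order.

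Section \ref{sec:prelim} describes the systems and normalizes the band. Section \ref{sec:interp} proves the near-optimality of interpolatory projection. Section \ref{sec:bounds} gives the explicit model, the error bounds, the mode count and examples. Section \ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, $X^\dagger$ for the conjugate transpose, $X^{-\dagger}$ for its inverse, and $\|X\|$ for the spectral norm. The symbols $\re X=(X+X^\dagger)/2$ and $\im X=(X-X^\dagger)/(2\imath)$ denote Hermitian matrices, not entrywise parts. The degree, or order, of a rational matrix is its McMillan degree. Its finite poles are counted as zeros of its \emph{pole polynomial}, the least common denominator of all its minors. For a rational function $R$, we write $R^\dagger$ for the rational function equal to $R(x)^\dagger$ at real $x$. A square matrix function is \emph{inner} in a half-plane if it is analytic and contractive there and has unitary boundary values. The set $[0,\infty]$ is regarded as a compact arc of the Riemann sphere.

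\subsection{The class of lossless linear quantum stochastic systems}

A completely passive system with $n$ modes, $m$ input fields and $m$ output fields has the annihilation-operator form
\begin{align*}
 da(t)&=Fa(t)dt+Gd\mathcal A(t),\\
 dY(t)&=Ha(t)dt+Kd\mathcal A(t).
\end{align*}
It is physically realizable when $F+F^\dagger+GG^\dagger=0$, $H=-KG^\dagger$ and $K$ is unitary. We call it \emph{lossless} if, in addition, $F$ is Hurwitz. Its transfer function is
\[
 \Xi(s)=K\big(I-G^\dagger(sI-F)^{-1}G\big).
\]
The transfer functions of lossless $n$-mode systems are exactly the rational functions of degree $n$ that are inner in the right half-plane \cite{MP11,GZ15}. The case $n=0$ is a constant unitary matrix.

Fix a band $\B=[\omega_-,\omega_+]$ of width $\Delta>0$, and let $\|\cdot\|_\B$ be the supremum of the spectral norm over it. Define
\[
 \Erat_r=\inf_Q\|\Xi-Q\|_\B,\qquad \Epr_r=\inf_{\Xi_r}\|\Xi-\Xi_r\|_\B .
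\]
Here $Q$ ranges over all complex rational $m\times m$ matrices of degree at most $r$, stable or not, and $\Xi_r$ over lossless systems with at most $r$ modes. The frequency-limited Gramian \cite{GJ90} is
\begin{equation}
 P_\B=\frac1{2\pi}\int_\B(\imath\omega I-F)^{-1}GG^\dagger(\imath\omega I-F)^{-\dagger}\,d\omega. \label{eq:gramian}
\end{equation}
The same integral over $\mathbb R$ equals $I$, so $0\leq P_\B\leq I$. We denote the eigenvalues of $P_\B$ by $\lambda_1\geq\cdots\geq\lambda_n$, and put $\lambda_j=0$ for $j>n$.

\subsection{Normalization of the band}

The substitution $x=(\omega_+-\omega)/(\omega-\omega_-)$, with $s=\imath\omega$, maps $\B$ onto $[0,\infty]$. It maps the right half of the $s$-plane onto the upper half of the $x$-plane, and it preserves degrees. Put
\[
 F_-=\imath\omega_-I-F,\qquad L=I+\imath\Delta F_-^{-1},\qquad g=\sqrt\Delta\,F_-^{-1}G.
\]
Since $F_-+F_-^\dagger=GG^\dagger$, substitution gives $\Xi(\imath\omega)=\Xi(\imath\omega_-)\Theta(x)$, where
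\begin{equation}
 \Theta(x)=I-\imath g^\dagger(xI+L)^{-1}g,\qquad L-L^\dagger=\imath gg^\dagger. \label{eq:theta}
\end{equation}
The spectrum of $L$ lies in the open upper half-plane. By \eqref{eq:theta}, no left eigenvector of $L$ annihilates $g$, so $(L,g)$ is controllable.

The constant unitary factor does not affect any error, and we work with $\Theta$ from now on. Thus $\|\cdot\|_\B$ is the supremum over $x\in[0,\infty]$. Lossless models are the rational functions inner in the upper half-plane, and stable poles are those in the lower half-plane.

Let $u(x)=(xI+L)^{-1}g$. Then
\begin{align}
 (\imath\omega I-F)^{-1}G&=\Delta^{-1/2}(x+1)\,u(x), \label{eq:krylov}\\
 \Theta(x)^\dagger\Theta(y)&=I+\imath(y-x)\,u(x)^\dagger u(y),\qquad x,y\in\mathbb R. \label{eq:kernel}
\end{align}
For any $X$ with spectrum in the open upper half-plane, the principal logarithm is $\log X=\int_0^\infty[(1+x)^{-1}I-(xI+X)^{-1}]dx$. Hence
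\begin{equation}
 \im\log X=\int_0^\infty(xI+X)^{-1}(\im X)(xI+X)^{-\dagger}dx. \label{eq:imlog}
\end{equation}
Changing variables in \eqref{eq:gramian}, we obtain
\begin{equation}
 P_\B=\frac1{2\pi}\int_0^\infty u(x)u(x)^\dagger dx=\frac1\pi\im\log L. \label{eq:Plog}
\end{equation}

\section{Near-Optimality of Tangential Interpolatory Projection} \label{sec:interp}

\subsection{Projection matched at a band edge}

Choose points $x_1,\ldots,x_d\in(0,\infty)$, not necessarily distinct, and directions $\nu_1,\ldots,\nu_d\in\mathbb C^m$, such that the vectors $u(x_i)\nu_i$ are linearly independent. Let the columns of $V$ be an orthonormal basis of their span, and define
\begin{equation}
 \Theta_V(x)=I-\imath g^\dagger V(xI+V^\dagger LV)^{-1}V^\dagger g. \label{eq:proj}
\end{equation}
We call this projection \emph{stable} if $V^\dagger LV$ has no real eigenvalue. It is then a lossless model with $d$ modes, and $\Theta_V(x_i)\nu_i=\Theta(x_i)\nu_i$. Let $\Eint_r$ be the infimum of $\|\Theta-\Theta_V\|_\B$ over stable projections with $0\leq d\leq r$.

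By \eqref{eq:krylov} and the identity $(\imath\omega I-F)^{-\dagger}H^\dagger\Xi(\imath\omega)=(\imath\omega I-F)^{-1}G$, the ranges of these matrices $V$ are exactly the subspaces used in \cite[Section 4]{TN15} for imaginary interpolation points inside the band. The difference is that \eqref{eq:proj} compresses $L$ and matches the full response at $\omega_-$, whereas \cite{TN15} compresses $F$ and matches it at $\omega=\infty$. For a half-line $(-\infty,\omega_+]$ the two coincide: one obtains \eqref{eq:theta} with $x=\omega_+-\omega$, $L=-\omega_+I-\imath F$ and $g=G$, and this section applies unchanged.

\subsection{Comparison with physically realizable models}

We will start from an arbitrary approximant, shift its phase so that the error has one sign, and then push it towards $\Theta$ until it touches in enough places. That best one-sided approximants are Hermite interpolants is classical for scalar polynomials \cite{BD66}. Here the following realization supplies the required deformations.

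\begin{lemma} \label{lem:pencil}
Let $R$ be a rational $m\times m$ matrix of degree $d$, unitary on $\mathbb R$, with $I+R(\infty)$ invertible. Let $E=[0_{m\times d}\ \ I_m]^\dagger$. There are Hermitian matrices $M\in\mathbb C^{d\times d}$ and $\Lambda\in\mathbb C^{(d+m)\times(d+m)}$, with $M$ invertible, such that
\begin{equation}
 R=2\imath E^\dagger W-I,\qquad W=N^{-1}E,\qquad N(x)=x\diag(M,0)+\Lambda+\imath EE^\dagger. \label{eq:pencil}
\end{equation}
The polynomial $\det N$ is a constant multiple of the pole polynomial of $R$. The first $d$ rows of $W(x)$ are $O(1/x)$ at infinity, and $z^\dagger W\not\equiv0$ for every nonzero $z\in\mathbb C^{d+m}$.
\end{lemma}
\begin{proof}
The function $Z=2\imath(I+R)^{-1}-\imath I$ is proper, has degree $d$, and is Hermitian on $\mathbb R$. A minimal realization of $Z$ is therefore similar to its adjoint, and the unique similarity is Hermitian. This gives
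\[
 Z(x)=\Lambda_{22}-\Lambda_{12}^\dagger(xM+\Lambda_{11})^{-1}\Lambda_{12}
\]
with $M,\Lambda_{11},\Lambda_{22}$ Hermitian and $M$ invertible. Take these as the blocks of $\Lambda$. The Schur complement formula gives $E^\dagger N^{-1}E=(Z+\imath I)^{-1}$, which is \eqref{eq:pencil}.

Eliminating instead the invertible block $\Lambda_{22}+\imath I$ gives a $d$-dimensional realization of $R$, necessarily minimal. Its characteristic polynomial is proportional to $\det N$, and its state response is the first $d$ rows of $W$. These rows are thus $O(1/x)$, and they are linearly independent over $\mathbb C$ by controllability. The last $m$ rows tend to the invertible matrix $(\Lambda_{22}+\imath I)^{-1}$, which proves the last assertion.
\end{proof}

Let $N_1,N_2$ be any invertible matrices with $\im N_j=EE^\dagger$, and define $W_j,R_j$ by \eqref{eq:pencil}. Expanding the product and using $E=N_jW_j$ gives
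\begin{equation}
 R_1^\dagger R_2=I+2\imath W_1^\dagger(N_2-N_1)W_2. \label{eq:difference}
\end{equation}
In particular, every Hermitian choice of $M$ and $\Lambda$ gives a function that is unitary wherever $N(x)$ is invertible and $x$ is real. The function $\Theta$ has the pencil
\[
 N_0(x)=\begin{bmatrix}xI+\re L&g/\sqrt2\\ g^\dagger/\sqrt2&\imath I\end{bmatrix},
\]
and the upper block of $W_0=N_0^{-1}E$ is $\imath u/\sqrt2$. Here $E$ has the size appropriate to $N_0$.

\begin{theorem} \label{thm:interp}
Let $\Theta$ be the normalized transfer function \eqref{eq:theta} of a lossless system, and let $0<\theta<\pi/2$. Suppose that a rational matrix $U$ is unitary on $\mathbb R$, has at most $r$ poles in the lower half-plane, and satisfies $\|\Theta-U\|_\B<2\sin(\theta/2)$. Then there is a stable projection \eqref{eq:proj} with $d\leq r$ such that, for every $x\in[0,\infty]$, all eigenvalues of $\Theta(x)^\dagger\Theta_V(x)$ have arguments in $[0,2\theta)$.
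\end{theorem}
\begin{proof}
Let $\mathcal C$ be the class of rational matrices $R$ that are unitary on $\mathbb R$, have at most $r$ poles in the lower half-plane, and are such that the eigenvalues of $\Phi=\Theta^\dagger R$ have arguments in $[0,2\theta)$ throughout $[0,\infty]$. It contains $e^{\imath\theta}U$. Let $d$ be the least degree occurring in $\mathcal C$. In terms of the Hermitian function
\[
 X_R=\imath(I-\Phi)(I+\Phi)^{-1},
\]
the condition on the eigenvalues reads $0\leq X_R<(\tan\theta)I$. A derivative with respect to any real parameter satisfies
\begin{equation}
 \dot X_R=2(I+\Phi)^{-\dagger}\big(-\imath\Phi^\dagger\dot\Phi\big)(I+\Phi)^{-1}. \label{eq:Xdot}
\end{equation}
We will minimize
\[
 \mathcal J(R)=\int_0^\infty e^{-x}\tr X_R(x)\,dx+\frac1{\tan\theta-\|X_R\|_\B}
\]
over the members of $\mathcal C$ of degree $d$, and show that a minimizer is the required projection.

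\emph{Step 1: A minimizer exists.} Take a minimizing sequence $R_k$. Then $\|X_{R_k}\|_\B\leq\kappa$ for some $\kappa<\tan\theta$. Let $q_k$ be the pole polynomial of $R_k$, scaled so that its coefficient vector has norm one. Each minor of $R_k$ is $p/q_k$, where $\deg p\leq d$ and $|p|\leq|q_k|$ on $\mathbb R$. Along a subsequence all these polynomials converge, and $q_k\to q\neq0$.

The limit $R$ is rational and unitary on $\mathbb R$, and its pole polynomial divides $q$. By Hurwitz's theorem, $q$ has at most $r$ zeros in the open lower half-plane. The eigenvalues of $\Theta^\dagger R$ have arguments in $[0,2\arctan\kappa]$ at the points of $[0,\infty)$ where $q\neq0$, and hence on $[0,\infty]$ by continuity. So $R\in\mathcal C$, and $\deg R\geq d$. Since $R$ has no pole on $\mathbb R\cup\{\infty\}$, the polynomial $q$ has degree $d$ and no real zero. The convergence is therefore uniform on $[0,\infty]$, and $R$ is a minimizer.

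Write $X=X_R$. As $\Theta(\infty)=I$ and $2\theta<\pi$, Lemma \ref{lem:pencil} applies to $R$. Call $(x,\nu)\in[0,\infty]\times\mathbb C^m$ a \emph{contact} if $X(x)\nu=0$, or equivalently $R(x)\nu=\Theta(x)\nu$. Call it \emph{interior} if $0<x<\infty$. At a contact, write
\[
 w=W(x)\nu=\begin{bmatrix}v\\ \mu\end{bmatrix},\qquad W_0(x)\nu=\begin{bmatrix}v_0\\ \mu\end{bmatrix}.
\]
The lower blocks agree because both equal $(I+\Theta(x))\nu/(2\imath)$.

\emph{Step 2: The vectors $v$ of the interior contacts span $\mathbb C^d$, and the vectors $w$ of all contacts span $\mathbb C^{d+m}$.} If the first assertion fails, take $z\neq0$ orthogonal to these $v$ and put $Y(x)=x\diag(zz^\dagger,0)$. If the second fails, take $z\neq0$ orthogonal to these $w$ and put $Y(x)=zz^\dagger$. In either case, Lemma \ref{lem:pencil} shows that $\Upsilon=W^\dagger YW$ is continuous and positive semidefinite on $[0,\infty]$ and is not identically zero. Also $\nu^\dagger\Upsilon(x)\nu=0$ at every contact. In the first case this uses $\Upsilon(0)=\Upsilon(\infty)=0$.

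For $\eta>0$ put
\[
 R_t=e^{\imath\eta t}\big(2\imath E^\dagger(N-tY)^{-1}E-I\big).
\]
For small $t$, the polynomial $\det(N-tY)$ has degree $d$ and as many zeros in each open half-plane as $\det N$. Hence $R_t$ is unitary on $\mathbb R$, has degree at most $d$, and has at most $r$ poles in the lower half-plane. Moreover $X_{R_t}=X+t\dot X+O(t^2)$ uniformly on $[0,\infty]$. By \eqref{eq:difference} and \eqref{eq:Xdot},
\[
 \dot X=2(I+\Phi)^{-\dagger}(\eta I-2\Upsilon)(I+\Phi)^{-1}.
\]
At a contact, $\nu^\dagger\dot X\nu=\eta\|\nu\|^2/2$. By compactness there are $\beta,c>0$ with $\dot X+\beta X\geq cI$ on $[0,\infty]$. For $0<t<1/\beta$ this gives $X+t\dot X\geq tcI$. Thus $R_t\in\mathcal C$ for small $t>0$, and its degree is then exactly $d$.

There are constants $c_1,c_2>0$, independent of $\eta$, such that
\[
 \dot X\leq c_1\eta I,\qquad \int_0^\infty e^{-x}\tr\dot X\,dx\leq mc_1\eta-c_2 .
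\]
The first inequality gives $\|X_{R_t}\|_\B\leq\|X\|_\B+c_1\eta t+O(t^2)$. Choosing first $\eta$ and then $t$ small, we get $\mathcal J(R_t)<\mathcal J(R)$, a contradiction.

\emph{Step 3: The reduced state space embeds isometrically.} Let $(x,\nu)$ and $(y,\tilde\nu)$ be contacts at distinct finite points. Then $\nu^\dagger R(x)^\dagger R(y)\tilde\nu=\nu^\dagger\Theta(x)^\dagger\Theta(y)\tilde\nu$, so \eqref{eq:difference} gives
\begin{equation}
 v^\dagger M\tilde v=v_0^\dagger\tilde v_0. \label{eq:gram}
\end{equation}
At a single finite contact, \eqref{eq:Xdot} and \eqref{eq:difference} give
\begin{equation}
 \nu^\dagger\frac{dX}{dx}\nu
 =-\frac\imath2\,\nu^\dagger\Big(\frac{d\Theta^\dagger}{dx}\Theta+R^\dagger\frac{dR}{dx}\Big)\nu
 =v^\dagger Mv-\|v_0\|^2. \label{eq:slope}
\end{equation}
The function $\nu^\dagger X\nu$ is nonnegative on $[0,\infty]$ and vanishes at the contact. So \eqref{eq:slope} is zero at an interior contact, and nonnegative at $x=0$. By polarization on $\ker X(x)$, \eqref{eq:gram} holds for all pairs of interior contacts.

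Step 2 now shows that $M\geq0$, and so $M>0$. A congruence of $N$ by $\diag(M^{-1/2},I)$ lets us assume $M=I$. By \eqref{eq:gram}, there is an isometry $V:\mathbb C^d\to\mathbb C^n$ with $Vv=v_0$ at every interior contact. Its range is spanned by $d$ vectors $u(x_i)\nu_i$ with $0<x_i<\infty$. At a contact with $x=0$, \eqref{eq:gram} gives $V^\dagger v_0=v$, while \eqref{eq:slope} gives $\|v_0\|\leq\|v\|$. Hence $v_0=Vv$ there as well.

\emph{Step 4: The minimizer is the projection.} Let $\widehat V=\diag(V,I_m)$ and $N_V=\widehat V^\dagger N_0\widehat V$. This is the pencil of $\Theta_V$, and $N-N_V$ is a constant Hermitian matrix. At a finite contact,
\[
 N_V(x)w=\widehat V^\dagger N_0(x)W_0(x)\nu=E\nu=N(x)w,
\]
so $(N-N_V)w=0$.

At a contact with $x=\infty$ we have $v=0$, $\mu=-\imath\nu$ and $(\Lambda_{22}+\imath I)\mu=\nu$. The lower block of $(N-N_V)w$ is then $\Lambda_{22}\mu=0$. Since $N-N_V$ is Hermitian, $(N-N_V)w$ is orthogonal to the vector $\tilde w$ of every interior contact. Its upper block is thus orthogonal to every $\tilde v$, and vanishes by Step 2.

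So $N-N_V$ annihilates a spanning set, and $R=\Theta_V$. Since $\det N_V(x)=\imath^m\det(xI+V^\dagger LV)$ has no real zero, the projection is stable. Since $\im(V^\dagger LV)\geq0$, all $d$ poles of $R$ lie in the lower half-plane, and therefore $d\leq r$.
\end{proof}

The function $U$ may have any number of unstable poles. The proof removes them without widening the range of the phase error.

\begin{corollary} \label{cor:two}
For every lossless system, every band and every $r\geq0$,
\[
 \Epr_r\leq\Eint_r\leq2\,\Epr_r .
\]
Moreover, $\Epr_r\leq\|\Theta-U\|_\B$ whenever $U$ is rational, is unitary on $\mathbb R$, has at most $r$ poles in the lower half-plane, and satisfies $\|\Theta-U\|_\B<\sqrt2$.
\end{corollary}
\begin{proof}
For such a $U$, apply Theorem \ref{thm:interp} with $2\sin(\theta/2)$ decreasing to $\|\Theta-U\|_\B$. The projections satisfy
\[
 \|\Theta-e^{-\imath\theta}\Theta_V\|_\B\leq2\sin(\theta/2),\qquad
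 \|\Theta-\Theta_V\|_\B\leq2\sin\theta\leq4\sin(\theta/2).
\]
The first inequality proves the last assertion. The second, with $U$ lossless, gives $\Eint_r\leq2\Epr_r$ when $\Epr_r<\sqrt2$. Otherwise it follows from $\Eint_r\leq2$. Finally, $\Epr_r\leq\Eint_r$ because stable projections are lossless.
\end{proof}

\subsection{Comparison with unstructured models}

To use Corollary \ref{cor:two} for an arbitrary rational approximant, we must make it unitary without adding stable poles. We need two lemmas.

\begin{lemma} \label{lem:approx}
Let $S$ be a square matrix function, analytic and contractive in the upper half-plane, continuous up to $[0,\infty]$ and unitary there. Then $S$ is a uniform limit on $[0,\infty]$ of rational inner functions. If $S$ continues analytically to a neighbourhood of $[0,\infty]$, the convergence can be made uniform on a neighbourhood.
\end{lemma}
\begin{proof}
Suppose first that $S$ continues analytically. Choose $|\zeta|=1$ with $I-\zeta S$ invertible at one point of the upper half-plane, and hence at all of them by the maximum principle. Put $Z=\imath(I+\zeta S)(I-\zeta S)^{-1}$, so that $\im Z\geq0$. Near $[0,\infty]$, the function $Z$ is meromorphic and is Hermitian at real points. Its Herglotz measure therefore consists of finitely many atoms on an open arc containing $[0,\infty]$.

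Approximate the rest of the measure weakly by finitely supported positive measures on the complementary arc. This gives rational functions $Z_k$ with $Z_k-Z\to0$ uniformly near $[0,\infty]$. The functions $\bar\zeta\big(I-2\imath(Z_k+\imath I)^{-1}\big)$ are inner. They converge to $S$ near $[0,\infty]$, because $(Z+\imath I)^{-1}=(I-\zeta S)/(2\imath)$ is bounded there.

In general, $S$ continues across $(0,\infty)$ by reflection. Apply the first case to $S\big((x+t)/(tx+1)\big)$ and let $t\downarrow0$.
\end{proof}

\begin{lemma} \label{lem:loss}
Let $S$ be a square rational matrix of degree at most $d$, where $d\geq1$, analytic and contractive in the upper half-plane. Suppose that $I-S^\dagger S\leq\eta I$ on $[0,\infty]$, where $0<\eta\leq1/14$. Then the distance in $\|\cdot\|_\B$ from $S$ to the set of rational inner functions is at most $54d\eta$.
\end{lemma}
\begin{proof}
Put $y=I-S^\dagger S$ and $f=y\big(I+y/(7\eta)\big)^{-1}$. Both have degree at most $2d$, and on $\mathbb R$ we have $0\leq f\leq y$ and $f\leq7\eta I\leq I/2$. By spectral factorization \cite{ZDG96}, $I-f=O^\dagger O$, where $O$ has degree at most $d$, both $O$ and $O^{-1}$ are bounded and analytic in the upper half-plane, and $O(\infty)>0$.

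On $\mathbb R$ we have $\|O^{-1}\|^2\leq2$ and $\|O-O^{-\dagger}\|=\|O^{-\dagger}f\|\leq10\eta$. Since $O^{-\dagger}$ is bounded and analytic in the lower half-plane, the Hankel singular values of $O$ are at most $10\eta$. The uniform norm of $O-O(\infty)$ is at most twice their sum \cite{Glo84}. Also $\|O(\infty)-I\|\leq7\eta$. So $\|O-I\|\leq27d\eta$ on $\mathbb R$.

Let $S_1=SO^{-1}$. Its degree is at most $2d$, and
\[
 I-S_1^\dagger S_1=O^{-\dagger}\,y^2(7\eta I+y)^{-1}\,O^{-1}.
\]
This is nonnegative on $\mathbb R$ and at most $(\eta/4)I$ on $[0,\infty]$. Thus $S_1$ satisfies the hypotheses with $(2d,\eta/4)$ in place of $(d,\eta)$, and $\|S_1-S\|=\|S_1(I-O)\|\leq27d\eta$ on $\mathbb R$. On repeating the construction, this last bound is halved at each step. The iterates converge uniformly on the closed upper half-plane to a function that is within $54d\eta$ of $S$ and unitary on $[0,\infty]$. Lemma \ref{lem:approx} applies to the limit.
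\end{proof}

\begin{theorem} \label{thm:price}
For every lossless system, every band and every $r\geq1$,
\[
 \Erat_r\leq\Epr_r\leq\Erat_r+320\,r\,(\Erat_r)^2 .
\]
\end{theorem}
\begin{proof}
Only the second inequality needs proof. Let $Q$ have degree at most $r$, and suppose $\|\Theta-Q\|_\B\leq\delta$ with $\delta>0$. We show that $\Epr_r\leq\delta+320r\delta^2$. We may assume that the right side is less than $2$. Then $\delta<0.08$ and $\delta+217r\delta^2<\sqrt2$.

Take one Newton step towards the polar factor of $Q$, namely $\widehat Q=2Q(I+Q^\dagger Q)^{-1}$. This function is contractive on $\mathbb R$. On $[0,\infty]$, each singular value $\sigma$ of $Q$ satisfies $|1-\sigma|\leq\delta$, and so
\begin{equation}
 1-\Big(\frac{2\sigma}{1+\sigma^2}\Big)^2=\Big(\frac{1-\sigma^2}{1+\sigma^2}\Big)^2\leq2\delta^2. \label{eq:smallloss}
\end{equation}
Write $\Theta^\dagger Q=I+Y$. Then $\Theta^\dagger\widehat Q=(I+\widehat Y)^{-1}$ with $\widehat Y=\frac12\big(Y^\dagger-Y+Y^2(I+Y)^{-1}\big)$. Since $\widehat Q$ is contractive,
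\[
 \|\Theta-\widehat Q\|_\B\leq\|\widehat Y\|_\B\leq\delta+\delta^2.
\]

Let $Q=Q_1Q_2^{-1}$ be a normalized coprime factorization \cite{ZDG96}. Thus $Q_1,Q_2$ are stable, have degree at most $r$, and satisfy $Q_1^\dagger Q_1+Q_2^\dagger Q_2=I$. Then $\widehat Q=2Q_1Q_2^\dagger$. In coordinates where its observability Gramian is the identity, $Q_1=Q_1(\infty)+g_1^\dagger(xI+L_1)^{-1}B_1$ with $L_1-L_1^\dagger=\imath g_1g_1^\dagger$. The inner function $R_1=I-\imath g_1^\dagger(xI+L_1)^{-1}g_1$ satisfies $(xI+L_1^\dagger)^{-1}g_1R_1=(xI+L_1)^{-1}g_1$. Hence $Q_1^\dagger R_1$ is stable and has degree at most $r$.

It follows that $S=\widehat Q^\dagger R_1=2Q_2Q_1^\dagger R_1$ is stable and contractive, with degree at most $2r$. By \eqref{eq:smallloss}, Lemma \ref{lem:loss} applies with $\eta=2\delta^2$. For any $\epsilon>0$ it gives a rational inner $\Psi$ with $\|S-\Psi\|_\B\leq216r\delta^2+\epsilon$. The function $U=R_1\Psi^\dagger$ is unitary on $\mathbb R$ and has at most $r$ poles in the lower half-plane. As $\widehat Q=R_1S^\dagger$, we have $\|\Theta-U\|_\B\leq\delta+217r\delta^2+\epsilon$. Corollary \ref{cor:two} completes the proof as $\epsilon\downarrow0$.
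\end{proof}

\section{A Priori Error Bounds} \label{sec:bounds}

We now construct a reduced model explicitly. Two classical ideas lie behind the construction. Passing to a square root unfolds the band, as in the Carath\'eodory--Fej\'er method on an interval \cite{TG83}. Removing one group of states at a time, while rescaling the others, follows Glover's Hankel-norm approximation \cite{Glo84}. Our task is to do this within the class of lossless systems, and to express the error through $P_\B$.

\subsection{A normal form adapted to the band}

Let $\pi/2>\alpha_1\geq\cdots\geq\alpha_n>0$, and let $b\in\mathbb C^{n\times m}$ have rows $b_j$. Put
\[
 D=\diag(e^{\imath\alpha_1},\ldots,e^{\imath\alpha_n}),\qquad C_{jk}=\frac{b_jb_k^\dagger}{2\sin(\alpha_j+\alpha_k)}.
\]
Equivalently, $C$ is the solution of
\begin{equation}
 DCD-D^\dagger CD^\dagger=\imath bb^\dagger. \label{eq:cauchy}
\end{equation}
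Call $(\alpha,b)$ \emph{admissible} if $C>0$, and in that case define
\[
 \Theta_{\alpha,b}(x)=I-\imath b^\dagger(xC^{-1}+DCD)^{-1}b.
\]

\begin{lemma} \label{lem:normal}
For admissible $(\alpha,b)$, the matrix $xC^{-1}+DCD$ is invertible for all real $x$, and $\Theta_{\alpha,b}$ is a lossless model with $n$ modes. Conversely, let $A$ be the principal square root of the matrix $L$ in \eqref{eq:theta}. Then $A=T^\dagger DT$ for an invertible $T$ and angles as above. With $b=T^{-\dagger}g$, the pair $(\alpha,b)$ is admissible and $\Theta=\Theta_{\alpha,b}$.
\end{lemma}
\begin{proof}
If $A=T^\dagger DT$ and $C=TT^\dagger$, then
\begin{equation}
 xI+A^2=T^\dagger(xC^{-1}+DCD)T. \label{eq:congruence}
\end{equation}
If also $g=T^\dagger b$, then \eqref{eq:cauchy} is equivalent to $A^2-(A^\dagger)^2=\imath gg^\dagger$.

For the first assertion take $T=C^{1/2}$. The numerical range of $A$ lies in the open first quadrant, so the spectrum of $A^2$ lies in the open upper half-plane. By \eqref{eq:congruence}, $\Theta_{\alpha,b}$ has the form \eqref{eq:theta}.

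For the converse, the spectrum of $A=L^{1/2}$ lies in the open first quadrant, and
\[
 A(\im A)+(\im A)A^\dagger=\tfrac12gg^\dagger,\qquad
 (-\imath A)(\re A)+(\re A)(-\imath A)^\dagger=\tfrac12gg^\dagger.
\]
The pair $(A,g)$ is controllable because $(A^2,g)$ is. Lyapunov's theorem gives $\im A>0$ and $\re A>0$. Diagonalizing these two matrices by a common congruence, and scaling, gives $A=T^\dagger DT$. The rest follows from \eqref{eq:congruence}.
\end{proof}

The angles $\alpha_j$ are the phases of $A$ in the sense of \cite{WCKQ20}. They are found from the Hermitian eigenvalue problem $(\im A)z=\tan\alpha\,(\re A)z$. The next lemma relates them to the Gramian. Its proof uses spectral averaging of a matrix logarithm, an idea from the theory of the spectral shift operator \cite{GMN99}.

\begin{lemma} \label{lem:major}
The angles of $A=L^{1/2}$ satisfy $\sum_{j>r}\alpha_j\leq\frac\pi2\sum_{j>r}\lambda_j$ for $0\leq r<n$.
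\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto orthonormal eigenvectors of $P_\B$ for $\lambda_{r+1},\ldots,\lambda_n$. The function
\[
 h(\zeta)=\tr\big(\Pi\,\im\log(\re A+\zeta\im A)\big)
\]
is harmonic in the upper half-plane. The matrix $\im\log(\re A+\zeta\im A)$ is positive semidefinite by \eqref{eq:imlog} and has trace at most $n\pi$, so $h$ is bounded. By \eqref{eq:Plog}, $h(\imath)=\frac\pi2\sum_{j>r}\lambda_j$.

At all but finitely many real $t$, the boundary value of $h$ is $\pi\tr(\Pi\Pi_t)$, where $\Pi_t$ is the negative spectral projection of $\re A+t\im A$. By Sylvester's law of inertia, the rank of $\Pi_t$ is the number of $j$ with $t<-\cot\alpha_j$. Also $\tr(\Pi\Pi_t)\geq\max\{0,\operatorname{rank}\Pi_t-r\}$. Poisson's formula gives
\[
 h(\imath)=\int_{-\infty}^\infty\frac{\tr(\Pi\Pi_t)}{1+t^2}dt
 \geq\sum_{j>r}\int_{-\infty}^{-\cot\alpha_j}\frac{dt}{1+t^2}=\sum_{j>r}\alpha_j. \qedhere
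\]
\end{proof}

\subsection{The reduced-order system and its error}

\begin{lemma} \label{lem:step}
Let $(\alpha,b)$ be admissible and let $a=\alpha_n$. Form $(\tilde\alpha,\tilde b)$ by deleting every index with $\alpha_j=a$, and replacing each remaining row $b_j$ by $\Gamma_j^{1/2}b_j$, where
\[
 \Gamma_j=\frac{\sin(\alpha_j-a)}{\sin(\alpha_j+a)}.
\]
Then $(\tilde\alpha,\tilde b)$ is admissible, and $\|\Theta_{\alpha,b}-e^{-2\imath a}\Theta_{\tilde\alpha,\tilde b}\|_\B\leq2\sin a$. If no index remains, $\Theta_{\tilde\alpha,\tilde b}=I$.
\end{lemma}
\begin{proof}
Partition all matrices into retained and deleted indices, labelled 1 and 2. Write $b^{(1)},b^{(2)}$ for the blocks of $b$, and $\Gamma=\diag(\Gamma_j)$. The new matrix $\widetilde C=\Gamma^{1/2}C_{11}\Gamma^{1/2}$ is positive definite, which proves admissibility. Abbreviate the two transfer functions to $\Theta$ and $\widetilde\Theta$. By continuity, it suffices to show that for $0<x<\infty$ every eigenvalue of $\Theta(x)^\dagger\widetilde\Theta(x)$ is $e^{\imath\varphi}$ with $0\leq\varphi\leq4a$. Since $C_{22}=b^{(2)}b^{(2)\dagger}/(2\sin2a)>0$, the rows of $b^{(2)}$ are independent, and there are at most $m$ of them.

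\emph{Case 1: $b^{(2)}$ has $m$ rows.} Then $b^{(2)}$ is invertible. The identity
\[
 \sin(\alpha_j+a)\sin(\alpha_k+a)-\sin2a\,\sin(\alpha_j+\alpha_k)=\sin(\alpha_j-a)\sin(\alpha_k-a)
\]
shows that $C_{11}-C_{12}C_{22}^{-1}C_{21}=\Gamma C_{11}\Gamma$. Put $N=xC^{-1}+DCD$. Its leading block is
\[
 N_{11}=x(\Gamma C_{11}\Gamma)^{-1}+D_1C_{11}D_1=\Gamma^{-1/2}\big(x\widetilde C^{-1}+D_1\widetilde CD_1\big)\Gamma^{-1/2}.
\]
So $N_{11}$ is invertible and $\widetilde\Theta=I-\imath b^{(1)\dagger}N_{11}^{-1}b^{(1)}$.

Let $E=[0\ \ I_m]^\dagger$, $Z=E^\dagger N^{-1}E$ and $c=E^\dagger N^{-1}b$. By block inversion, $Z$ is invertible and
\[
 N^{-1}-\diag(N_{11}^{-1},0)=N^{-1}EZ^{-1}E^\dagger N^{-1}.
\]
From $N-N^\dagger=\imath bb^\dagger$ we get $\Theta^\dagger b^\dagger N^{-1}=b^\dagger N^{-\dagger}$ and $\imath cc^\dagger=Z^\dagger-Z$. Consequently $\Theta^\dagger\widetilde\Theta=I+\imath c^\dagger Z^{-1}c$. This matrix has the same eigenvalues as $I+\imath Z^{-1}cc^\dagger=Z^{-1}Z^\dagger$.

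For $\xi\in\mathbb C^m$, put $p=N^{-1}E\xi$ and $z=\xi^\dagger Z^\dagger\xi=p^\dagger Np$. Write $p=CDq$. Since $Np$ lies in the range of $E$, we have $(D^\dagger)^2Np=e^{-2\imath a}Np$. Hence
\[
 e^{-2\imath a}z=p^\dagger(D^\dagger)^2Np=x\,q^\dagger D^\dagger CD^\dagger q+(Dp)^\dagger C(Dp).
\]
The last term is real, so \eqref{eq:cauchy} yields
\begin{equation}
 \im z=\tfrac12\|b^\dagger p\|^2\geq0,\qquad \im(e^{-2\imath a}z)=-\tfrac x2\|b^\dagger q\|^2\leq0. \label{eq:sector}
\end{equation}
Thus $\im Z^\dagger$ and $\im(e^{-2\imath a}Z^\dagger)$ are semidefinite. If $z=0$, both annihilate $\xi$, which gives $(\sin2a)Z\xi=0$ and $\xi=0$. For $\xi\neq0$, therefore, $z\neq0$, and \eqref{eq:sector} says that $0\leq\arg z\leq2a$. If $Z^\dagger\xi=\zeta Z\xi$, then $\zeta=z/\bar z=e^{2\imath\arg z}$, as required.

\emph{Case 2: $b^{(2)}$ has fewer than $m$ rows.} Complete its rows to a basis of $\mathbb C^m$, multiply the added rows by $t>0$, and append them to $b$ with angle $a$. The enlarged matrix $C_t$ has a positive definite trailing block, with Schur complement $\Gamma C_{11}\Gamma>0$. So the enlarged pair is admissible. Case 1 applies to it, and $\widetilde\Theta$ is unchanged. With $D$ enlarged accordingly, its transfer function is
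\[
 I-\imath b_t^\dagger(xI+C_tDC_tD)^{-1}C_tb_t .
\]
As $t\to0$ we have $C_t\to\diag(C,0)$, and this expression tends to $\Theta(x)$ for each $x>0$. The location of the eigenvalues passes to the limit.
\end{proof}

\begin{theorem} \label{thm:bound}
Consider a lossless system with $n$ modes and a band $\B$. Let $(\alpha,b)$ be its normal form, let $0\leq r<n$, and let $\mathcal D$ be the set of distinct values among $\alpha_{r+1},\ldots,\alpha_n$. Retain the indices with $\alpha_j>\alpha_{r+1}$, and put
\begin{equation}
 \hat\alpha_j=\alpha_j,\qquad
 \hat b_j=b_j\prod_{a\in\mathcal D}\Big(\frac{\sin(\alpha_j-a)}{\sin(\alpha_j+a)}\Big)^{1/2},\qquad
 \Theta_r=\Big(\prod_{a\in\mathcal D}e^{-2\imath a}\Big)\Theta_{\hat\alpha,\hat b}. \label{eq:model}
\end{equation}
Then $\Theta_r$ is a lossless model with at most $r$ modes, and
\[
 \lambda_{r+1}\leq\Erat_r\leq\Epr_r\leq\|\Theta-\Theta_r\|_\B\leq2\sum_{a\in\mathcal D}\sin a\leq\pi\sum_{j>r}\lambda_j .
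\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:step} to the elements of $\mathcal D$ in increasing order. The result is \eqref{eq:model}, which is lossless by Lemma \ref{lem:normal}. The triangle inequality and Lemma \ref{lem:major} give the upper bounds.

For the lower bound, let $\mathcal T$ be the operator on $L^2((0,\infty);\mathbb C^m)$ with principal value kernel $1/(2\pi\imath(x-y))$. It is a compression of the Hilbert transform times a constant of modulus $1/2$, so $\|\mathcal T\|\leq1/2$. By \eqref{eq:kernel}, the commutator $[\Theta,\mathcal T]$ has kernel $\Theta(x)u(x)^\dagger u(y)/(2\pi)$. By \eqref{eq:Plog}, its nonzero singular values are the $\lambda_j$.

Let $Q$ have degree at most $r$ and be bounded on $[0,\infty]$. In a minimal realization of $Q$, the resolvent identity factors $(Q(x)-Q(y))/(x-y)$ through the state space. So $[Q,\mathcal T]$ has rank at most $r$, and
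\[
 \lambda_{r+1}\leq\big\|[\Theta-Q,\mathcal T]\big\|\leq\|\Theta-Q\|_\B. \qedhere
\]
\end{proof}

Together with Corollary \ref{cor:two}, this proves \eqref{eq:main}. Computing \eqref{eq:model} requires a matrix square root and a Hermitian eigenvalue problem, and no optimization. A stable completely passive system with fewer outputs than inputs is a block row of a lossless system with the same $F$ and $G$ \cite[Section 4]{TN15}. Deleting rows shows that the upper bound $\pi\sum_{j>r}\lambda_j$ holds for it too. We make no optimality claim in that case.

\subsection{The number of modes needed on a band}

Networks containing delay lines have inner transfer functions that are not rational \cite{TM15}. The following consequence of Theorem \ref{thm:bound} includes them. Define the delay--bandwidth product
\[
 \tau(\B)=\frac1{2\pi}\int_\B\tr\Big(\imath\,\Xi(\imath\omega)^\dagger\frac{d}{d\omega}\Xi(\imath\omega)\Big)d\omega .
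\]
The matrix under the trace is the Wigner--Smith delay matrix, and $2\pi\tau(\B)$ is the decrease of $\arg\det\Xi$ across $\B$. For a lossless system with finitely many modes, the analogue of \eqref{eq:kernel} is
\begin{equation}
 G^\dagger(\imath\omega I-F)^{-\dagger}(\imath\omega'I-F)^{-1}G=\frac{I-\Xi(\imath\omega)^\dagger\Xi(\imath\omega')}{\imath(\omega'-\omega)}, \label{eq:kernel2}
\end{equation}
so that $\tau(\B)=\tr P_\B$.

\begin{corollary} \label{cor:count}
Let $\B'$ be the band concentric with $\B$ and $1+\gamma$ times as wide, where $\gamma>0$. Let $\Xi$ be an $m\times m$ inner function in the right half-plane that continues analytically across $\imath\B'$, and write $\tau'=\tau(\B')$. For $0<\epsilon<2$, the least number $n_\epsilon$ of modes of a lossless system within $\epsilon$ of $\Xi$ on $\B$ satisfies
\[
 \tau(\B)-m<n_\epsilon\leq\tau'+1+2m\left\lceil\frac1{\pi^2}\log\Big(4+\frac8\gamma\Big)\log\frac{16\pi(\tau'+1)^2}{\epsilon}\right\rceil .
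\]
\end{corollary}
\begin{proof}
Suppose that a lossless $r$-mode system satisfies $\|\Xi-\Xi_r\|_\B<2$. The eigenvalues of $\Xi_r^\dagger\Xi$ avoid $-1$ on $\B$, so the sum of their principal arguments is continuous and lies in $(-m\pi,m\pi)$. The two delay--bandwidth products thus differ by less than $m$. That of $\Xi_r$ is at most $r$, which proves the lower bound.

For the upper bound, suppose first that $\Xi$ is rational and nonconstant. Let $k$ be the integer given by the ceiling, and put $\beta=16\exp\big(-\pi^2k/\log(4+8/\gamma)\big)$. Let $\mathcal K:L^2(\mathbb R\setminus\B';\mathbb C^m)\to L^2(\B;\mathbb C^m)$ have as kernel \eqref{eq:kernel2} divided by $2\pi$. Its nonzero singular values are those of $P_\B^{1/2}(I-P_{\B'})^{1/2}$. In particular, its squared Hilbert--Schmidt norm is at most $\tau'$.

We use Zolotarev's bound in the form given in \cite{BT17}. For two disjoint real intervals whose endpoints have cross-ratio $\chi>1$, there is a scalar rational function $\rho$ of degree at most $k$ such that the supremum of $|\rho|$ on the first, times the supremum of $|1/\rho|$ on the second, is at most $4\exp(-\pi^2k/\log(16\chi))$. This statement is M\"obius invariant. For $\B$ and the complement of $\B'$ we have $\chi=(1+2/\gamma)^2$, so the bound is $\sqrt\beta$.

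The function $(1-\rho(\omega)/\rho(\omega'))/(\omega'-\omega)$ is a sum of at most $k$ products of a function of $\omega$ and a function of $\omega'$. By \eqref{eq:kernel2}, $\mathcal K-\rho\mathcal K\rho^{-1}$ has rank at most $2mk$. The squared singular values of $\mathcal K$ beyond the first $2mk$ therefore sum to at most $\beta\tau'$.

Let $\Pi$ be the spectral projection of $P_{\B'}$ for eigenvalues above $\tau'/(\tau'+1)$. Its rank is less than $\tau'+1$. Moreover, $P_\B^{1/2}(I-\Pi)$ equals $P_\B^{1/2}(I-P_{\B'})^{1/2}$ times a matrix of norm at most $\sqrt{\tau'+1}$. For $r=\lfloor\tau'\rfloor+1+2mk$, Theorem \ref{thm:bound} now gives
\[
 \Epr_r\leq\pi\sum_{j>r}\lambda_j\leq\pi\beta\tau'(\tau'+1)<\epsilon .
\]

For general $\Xi$, apply Lemma \ref{lem:approx} on the band $\B'$. It gives rational inner functions converging to $\Xi$ near $\imath\B'$. Their delay--bandwidth products tend to $\tau'$, and eventually have integer part at most $\lfloor\tau'\rfloor$. The estimate $\Epr_r\leq\pi\beta\tau'(\tau'+1)$ thus passes to the limit with the same $k$ and $r$.
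\end{proof}

\subsection{Illustrative examples}

\begin{example}
We show that the constants $2$ and $\pi$ in \eqref{eq:main} cannot be lowered for any $r$, even with one field. For $0<a<\pi/4$ and $\eta>0$, take
\[
 \Theta(x)=\Big(\frac{x-1-\imath\eta}{x-1+\imath\eta}\Big)^r\,\frac{x+e^{-2\imath a}}{x+e^{2\imath a}}.
\]
This is a cascade of $r$ narrow resonances inside the band and one further cavity. By \eqref{eq:kernel}, the kernel $u(x)^\dagger u(y)/(2\pi)$ is the sum of two positive kernels, one for each factor. The first has rank $r$ and the second has trace $2a/\pi$. Hence $\Epr_r\leq\pi\sum_{j>r}\lambda_j\leq2a$.

As $\eta\to0$, the phase of $\Theta$ increases by $2\pi r+4a-o(1)$ on $[0,\infty]$. The phase of a lossless model with at most $r$ modes increases by at most $2\pi r$. Unless the error is $2$, the phase error thus has modulus at least $2a-o(1)$ at one of the endpoints. If the model is exact at $x=\infty$, its modulus is at least $4a-o(1)$ at $x=0$. Therefore
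\[
 \Epr_r\geq2\sin a-o(1),\qquad \Eint_r\geq2\sin2a-o(1).
\]
Letting first $\eta\to0$ and then $a\to0$, the ratios $\Eint_r/\Epr_r$ and $\Epr_r/\sum_{j>r}\lambda_j$ approach $2$ and $\pi$.
\end{example}

\begin{example}
Consider two identical cavities in cascade, $\Xi(s)=\big((s-\kappa)/(s+\kappa)\big)^2$ with $\kappa>0$. This is a shorter, single-field version of the passive example in \cite{TN15}. Let $\B=[-\Omega,\Omega]$ and $a=\arctan(\Omega/\kappa)$. In a suitable orthonormal basis,
\[
 L=\begin{bmatrix}e^{2\imath a}&0\\2\imath\sin2a&e^{2\imath a}\end{bmatrix},\qquad
 A=\begin{bmatrix}e^{\imath a}&0\\\imath e^{-\imath a}\sin2a&e^{\imath a}\end{bmatrix}.
\]
The numerical range of $A$ is the disc with centre $e^{\imath a}$ and radius $\frac12\sin2a$, and $\alpha_1,\alpha_2$ are its extreme arguments. Using also \eqref{eq:Plog}, we find
\[
 \alpha_{1,2}=a\pm\arcsin\big(\tfrac12\sin2a\big),\qquad \lambda_{1,2}=\frac{2a\pm\sin2a}{\pi}.
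\]
The band therefore distinguishes two modes that have equal poles and equal Hankel singular values.

For $\Omega=\kappa$ we have $\alpha_2=\pi/12$. The model \eqref{eq:model} with $r=1$ is then the single cavity
\[
 \Xi_1(s)=\frac{\kappa_1-s}{\kappa_1+s},\qquad\kappa_1=(2-\sqrt3)\kappa .
\]
Its error is $2\sin(\pi/12)\approx0.518$. The outer bounds in Theorem \ref{thm:bound} are $\lambda_2\approx0.182$ and $\pi\lambda_2\approx0.571$.
\end{example}

\section{Conclusion} \label{sec:conclusion}

For lossless linear quantum stochastic systems on one frequency band, we have shown that edge-matched tangential interpolation at frequencies inside the band can come within a factor two of the best lossless model. The eigenvalues of the frequency-limited Gramian bound the best error from both sides, as Hankel singular values do for classical systems on the whole axis, and an explicit lossless model meets the upper bound. Both constants, $2$ and $\pi$, are sharp. When the order times the best unstructured error is small, the physical constraints affect the error only to second order.

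Three questions remain open here. The proof of Theorem \ref{thm:interp} selects the interpolation data by a minimization, for which we have given no efficient algorithm. We do not know whether the factor $r$ in Theorem \ref{thm:price} is needed for several fields. Finally, our arguments do not cover active systems or unions of bands.

\end{document}
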